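# The Work–Variance Trade-off for Stochastic Flows on the Orthogonal Group in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic optimizers on the orthogonal group $\mathcal O(d)$ replace the Riemannian gradient, encoded by $\Omega=GX^\top-XG^\top$, with a cheap unbiased estimate. We determine how cheap this estimate can be if it is computed from $X$ and $G$ in real arithmetic and has second moment at most $V\|\Omega\|^2$ on every input. For $V=d^{2-2t}$ with $t\in(0,1]$ fixed, the optimal worst-case cost is $d^{\omega(t,1,t)+o(1)}$ and the optimal expected cost is $d^{\omega+o(1)}/V$. Here $\omega(t,1,t)$ and $\omega$ are the exponents of rectangular and square matrix multiplication. The lower bounds use no conjecture. They hold for adaptive, nonlinear, randomized algorithms, even if linear operations, comparisons and preprocessing of $X$ are free, provided the expected number of instructions is bounded over inputs. They also apply to any feasible step that guarantees a $1/V$ fraction of the progress of a gradient step on linear objectives.

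## 1. Introduction and Related Work

Orthogonality constraints appear in recurrent networks, normalizing flows and many matrix problems. Given a point $X\in\mathcal O(d)$ and a Euclidean gradient $G$, a Riemannian method forms $\Omega=GX^\top-XG^\top$ and moves in the direction $\Omega X$. With classical linear algebra this takes cubic time. Several randomized methods make the step cheaper by using an unbiased estimate $\widehat\Omega$. We say that it has *variance factor* $V$ if $\mathbb E\|\widehat\Omega\|^2\le V\|\Omega\|^2$ on every input, in the Frobenius norm.

- **Coordinate methods** rotate one random pair of coordinates (Shalit & Chechik, 2014). A step takes time $O(d)$, and $V=\binom d2$.
- **Graph-based stochastic flows** (Choromanski et al., 2020) view $\Omega$ as a weighted graph and sample a subgraph with components of size $s$. Under uniform sampling, a step takes time $O(d^2s)$ and $V=\frac{d-1}{s-1}$.
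- **Random submanifold methods** (Han et al., 2025) rotate one random block of $m$ coordinates. A step takes time $O(dm^2)$, and $V=\frac{d(d-1)}{m(m-1)}$.

In each case, time multiplied by $V$ is of order $d^3$. To lower the variance, Choromanski et al. develop importance sampling and suggest heavy matchings and graph sparsification. These ideas make the estimator a nonlinear, discontinuous function of its input. We ask how far any such idea can improve the trade-off.

Our results hold in the real-arithmetic model of Sec. 2.2. Write $V=d^{2-2t}$ and assume $1\le V\le d(d-1)/8$.

1. **Lower Bounds:** Every estimator with variance factor $V$ has worst-case cost at least $c\,d^{\omega(t,1,t)}$ and expected cost at least $c\,d^\omega/V$, for an absolute constant $c>0$. The same holds for biased outputs whose expected squared cosine with $\Omega$ is at least $1/V$ (Sec. 3).
2. **Matching Algorithms:** For fixed $t>0$, both exponents are attained by non-adaptive sampling and fast matrix multiplication. For example, time $O(d^2)$ suffices for $V=d^{0.49}$, where random matchings give $V=d-1$ (Sec. 4).
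3. **Arbitrary Feasible Steps:** The same bounds govern any update computed from $(X,G)$ that stays on $\mathcal O(d)$ and guarantees expected progress $\|\Omega\|^2/(8V)$ on well-conditioned linear objectives (Sec. 5).

The algorithms combine known tools. The lower bounds are the main contribution.

The closest lower bounds that we know come from algebraic complexity. Bürgisser, Karpinski & Lickteig (1991) show that several exact problems of linear algebra are as hard as matrix multiplication. The same authors (1993) treat randomized membership tests for algebraic sets. Grigoriev, Karpinski & Smolensky (1996) analyze decision trees through leading terms of the tested functions, a device we also use. These works concern exact outputs or yes/no answers, whereas our algorithms need not return a single correct entry.

For approximate matrix products, Pagh (2013) gives unbiased estimates with variance relative to the norm of the product. Uffenheimer & Weinstein (2025) prove a lower bound for algorithms consisting of one abelian convolution. We are not aware of an earlier tight trade-off for general randomized algorithms.

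Our proof borrows the extraction of quadratic parts from Strassen (1973), cheap differentiation from Baur & Strassen (1983), and the treatment of partial matrix products from Schönhage (1981). The new step is geometric. Near a stationary point, the limiting output direction of a cheap algorithm is constant along entire affine subspaces of small codimension. This prevents it from aligning well with a random gradient. All proofs are in the Appendix.

## 2. The Geometry and the Cost of a Step

### 2.1. Gradients on $\mathcal O(d)$

We use the Frobenius inner product and norm. Let $\mathrm{Sk}(d)$ and $\mathrm{Sym}(d)$ denote the skew-symmetric and symmetric matrices, and put $N=\dim\mathrm{Sk}(d)=\binom d2$. Every input $(X,G)\in\mathcal O(d)\times\mathbb R^{d\times d}$ decomposes uniquely as
$$G=\left(S+\tfrac12\Omega\right)X,\qquad S\in\mathrm{Sym}(d),\quad \Omega\in\mathrm{Sk}(d).$$
Here $\Omega=GX^\top-XG^\top$, and $X$ is stationary when $\Omega=0$.

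**Definition 2.1 (alignment).** For matrices $Y,W$, put $\cos^2(Y,W)=\langle Y,W\rangle^2/(\|Y\|^2\|W\|^2)$, with value $0$ if either matrix is zero.

### 2.2. Algorithms

**Definition 2.2 (program).** A program is a rooted, possibly infinite tree of instructions acting on real values. The following instructions are *free*:

- read an entry of $G$;
- evaluate $f(X)$, where $f$ is any function that is real-analytic on an open subset of $\mathcal O(d)$ of full measure;
- form a linear combination of earlier values with constant coefficients;
- branch on whether an earlier value is negative, zero or positive.

The following instructions *cost one unit*:

- multiply two earlier values;
- apply a unary function to an earlier value $u$. The function may be $1/u$, $\sqrt u$, or any function analytic near a compact interval, in which case $u$ must lie in that interval.

A leaf outputs a $d\times d$ matrix $Y$ of earlier values. Free sign tests can guard every unary instruction, so we assume that illegal arguments never occur.

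**Definition 2.3 (algorithm).** An algorithm on a set $\mathcal D$ of inputs, by default all inputs, draws a random seed and runs the program chosen by that seed. Its behavior is jointly measurable in the seed and the input. The expected total number of instructions must be bounded over $\mathcal D$ by some finite number, however large.

The *worst-case cost* $T$ is the supremum of the cost over seeds and over $\mathcal D$. The *expected cost* $\overline T$ is the supremum over $\mathcal D$ of the mean cost.

The model includes linear sketches, sorting, maximum-weight matchings, Cayley and QR retractions, and sines of bounded angles. It includes the rejection sampler of Choromanski et al. with weights $|x|$ or $x^2$. Any Householder or Givens factorization of $X$ given by piecewise analytic formulas is available for free.

### 2.3. Matrix multiplication exponents

The *rank* of a bilinear map is the least number of products of two linear forms, one in each argument, whose span contains all its coordinates. Its *border rank* is the least $\rho$ such that it is a limit of complex bilinear maps of rank at most $\rho$. Border rank does not increase under limits or linear substitutions, and it is submultiplicative under tensor products.

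For $x,y,z\ge0$, let $\omega(x,y,z)$ be the infimum of those $e$ for which an $\lceil n^x\rceil\times\lceil n^y\rceil$ matrix and an $\lceil n^y\rceil\times\lceil n^z\rceil$ matrix can be multiplied in $O(n^e)$ operations. Put $\omega=\omega(1,1,1)$. We use two standard facts (Bini, 1980; Lotti & Romani, 1983; Bürgisser, Clausen & Shokrollahi, 1997, Ch. 15 and 20).

- **(F1)** The function $\omega(x,y,z)$ is the same over $\mathbb R$ and $\mathbb C$. It is symmetric, nondecreasing, positively homogeneous and subadditive. It satisfies $x+y\le\omega(x,y,z)\le x+y+z$.
- **(F2)** The product of an $\alpha\times n$ and an $n\times\beta$ matrix has border rank at least $\exp\omega(\ln\alpha,\ln n,\ln\beta)$.

For real $q,n\ge1$, define
$$\mathsf M(q,n)=\exp\omega\left(\tfrac12\ln q,\ \ln n,\ \tfrac12\ln q\right).$$
This is the asymptotic cost of a square block of $q$ inner products of length $n$. By (F1), $\mathsf M$ is nondecreasing, and for $\kappa,\mu,k\ge1$,
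$$\mathsf M(\kappa q,\mu n)\le\kappa\mu\,\mathsf M(q,n),\qquad \mathsf M(q^k,n^k)=\mathsf M(q,n)^k,\qquad \mathsf M(d^{2t},d)=d^{\omega(t,1,t)}.\tag{1}$$

## 3. Lower Bounds for Stochastic Gradients

Throughout this section, $1\le V\le d(d-1)/8$, the number $t$ is defined by $V=d^{2-2t}$, and $c=1/16200$.

**Theorem 3.1 (work versus variance).** Suppose that an algorithm outputs $\widehat\Omega$ with $\mathbb E\widehat\Omega=\Omega$ and $\mathbb E\|\widehat\Omega\|^2\le V\|\Omega\|^2$ on every input. Then
$$T\ \ge\ c\,d^{\omega(t,1,t)}\qquad\text{and}\qquad \overline T\ \ge\ c\,\frac{d^\omega}{V}.\tag{2}$$

By (F1), $\omega(t,1,t)\ge(1+2t)\omega/3$, so
$$T\cdot V\ \ge\ c\,d^\omega\,V^{1-\omega/3}.$$
The exact gradient has $T\cdot V=d^{\omega+o(1)}$. Since $\omega<3$, every estimator with polynomially large $V$ has a polynomially larger product $T\cdot V$.

The hard inputs can be placed near almost any stationary input. Let $(X,S)$ have any distribution with a density on $\mathcal O(d)\times\mathrm{Sym}(d)$. Let $Z$ be independent and uniform on the unit sphere of $\mathrm{Sk}(d)$. For $\delta>0$, put
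$$G_\delta=\left(S+\tfrac{\delta}{2}Z\right)X,\qquad\text{so that }\Omega=\delta Z.\tag{3}$$

**Theorem 3.2 (work versus alignment).** Consider an algorithm on a set $\mathcal D$ that contains $(X,G_\delta)$ almost surely for all small $\delta$. Suppose that its output satisfies
$$\liminf_{\delta\downarrow0}\ \mathbb E\cos^2(Y,\Omega)\ \ge\ \frac1V,$$
or the same inequality with $\Omega X$ in place of $\Omega$. Then (2) holds.

The distribution of $(X,S)$ may be concentrated on an arbitrarily small ball. Thus knowing $(X,S)$ in advance to any fixed precision does not help. The proof rests on four lemmas.

### 3.1. What a program sees near a stationary point

As $\delta\downarrow0$, a finite program's branches and output direction are determined by the leading coefficients of its values.

**Lemma 3.3 (leading coefficients).** Fix a finite program. For almost every $(X,S)$ there is an open cone $U\subseteq\mathrm{Sk}(d)$ of full measure whose connected components $U_0$ have the following properties.

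1. One path, of cost $T_0$, is followed on input (3) for every $Z\in U_0$ once $\delta$ is small enough. Each value $g_j$ on this path either vanishes for small $\delta$ throughout $U_0$, in which case we put $\varphi_j=0$, or satisfies
$$g_j=\delta^{k_j}\big(\varphi_j(Z)+o(1)\big).$$
Here $k_j\in\mathbb Q$, and $\varphi_j$ is analytic, nowhere zero and positively homogeneous of degree $k_j$ on $U_0$.
2. Let $\mathcal A$ be an affine subspace. If $\varphi=(\varphi_j)_j$ is constant on a nonempty relatively open subset of $\mathcal A\cap U_0$, then $\mathcal A\subseteq U_0$ and $\varphi$ is constant on $\mathcal A$.

### 3.2. Cheap programs see few directions

Let $Q(T)$ be the largest rank of a linear map $\mathcal L$ on $\mathrm{Sk}(d)$ for which the bilinear map
$$\mathrm{Sk}(d)\times\mathrm{Sym}(d)\ni(a,b)\ \longmapsto\ \mathcal L(ab+ba)$$
has border rank at most $6T$.

**Lemma 3.4 (rank bound).** The cone in Lemma 3.3 can be chosen so that, on each component $U_0$ and for every vector $\lambda$, the map $\Psi_\lambda=(\varphi,\nabla\langle\lambda,\varphi\rangle)$ has Jacobian of rank at most $Q(T_0)$ everywhere.

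**Lemma 3.5 (partial products).** If $Q(T)\ge1$, then $\mathsf M(Q(T),d)\le300\,T$.

### 3.3. From rank to alignment

A rank bound for $\varphi$ alone would not suffice. For large $C$, the single function $\sum_i3^{-i}\tanh(Cz_i)$ reveals the signs of all coordinates of a typical vector $z$. Lemma 3.4 also controls second derivatives, and this forces the level sets of $\varphi$ to contain large affine subspaces.

**Lemma 3.6 (alignment bound).** Let $U_0\subseteq\mathbb R^N$ be an open cone. Let $\varphi$ be an analytic map on $U_0$ with property 2 of Lemma 3.3, and suppose that every $\Psi_\lambda$ has Jacobian rank at most $Q$. Let $u:U_0\to\mathbb R^N$ be continuous and invariant under positive scaling, with $\|u\|\le1$. Suppose that $u(z)$ depends only on $\varphi(z)$. Then a standard Gaussian vector $\zeta$ satisfies
$$\mathbb E\left[\langle u(\zeta),\zeta\rangle^2\,\mathbf 1_{\zeta\in U_0}\right]\ \le\ (9Q+2)\,\mathbb P[\zeta\in U_0].$$

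Up to constants, the program therefore does no better than $Q(T_0)+1$ fixed linear measurements of $\Omega$.

### 3.4. Extension to matrix products

The matrix $\Omega$ is the product of $[G,\,-X]$ and $[X,\,G]^\top$. Hence (2) also holds for algorithms that take arbitrary $A\in\mathbb R^{d\times2d}$ and $B\in\mathbb R^{2d\times d}$ and achieve $\mathbb E\cos^2(Y,AB)\ge1/V$ whenever $AB\ne0$. The model is that of Sec. 2.2, with input entries and constants as the initial values.

## 4. Optimizing with a Single Block

The following is the random submanifold method of Han et al. (2025), with a Cayley retraction and fast linear algebra.

> **Algorithm 1.** Input: $X$, $G$, block size $2\le m\le d$, step size $\eta$.
>
> 1. Draw a uniformly random set $J$ of $m$ indices.
> 2. Let $K$ agree with $\Omega$ on $J\times J$ and vanish elsewhere. Compute it from the rows of $G$ and $X$ indexed by $J$.
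> 3. Return $\widehat\Omega=V_mK$, where $V_m=\frac{d(d-1)}{m(m-1)}$, and $X'=(I-\frac\eta2K)^{-1}(I+\frac\eta2K)X$.

**Theorem 4.1 (matching upper bounds).** Fix $t\in(0,1]$ and $\epsilon>0$, and let $V=d^{2-2t}$. With $m=\min(d,\lceil d^t\rceil+1)$, Algorithm 1 is unbiased with variance factor $V$. It uses $O(d^{\omega(t,1,t)+\epsilon})$ arithmetic operations, including additions and the update of $X$. There is also an unbiased estimator with variance factor $V$ and expected cost $O(d^{\omega+\epsilon}/V)$.

Both exponents in (2) are therefore exact. Importance sampling, heavy matchings and sparsification may help on particular inputs, but they cannot improve either exponent in a guarantee for all inputs.

Le Gall & Urrutia (2018) prove that $\omega(1,k,1)$ is at most $2.621644$, $2.708400$ and $3.251640$ for $k=1.3$, $1.4$ and $2$, respectively. Together with (F1), this gives the following values.

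| Variance factor | Time exponent of the methods in Sec. 1 | Optimal worst-case exponent |
|---|---|---|
| $1$ | $3$ | $\omega$ |
| $d^{0.49}$ | $2.51$ | $\omega(0.755,1,0.755)\in[1.755,\ 1.996]$ |
| $d$ | $2$ | $\omega(0.5,1,0.5)\in[1.5,\ 1.626]$ |

Better bounds on the exponents transfer directly. For instance, (F1) gives $\omega(t,1,t)\le1+(\omega-1)t$. The bound $\omega\le9/4$ from a recent preprint (OpenAI, 2026) then gives $V=d^{2/5+\epsilon}$ in time $O(d^2)$. These are asymptotic statements, and we make no claim about practical running times.

## 5. Convergence Results

An optimizer need not form an estimate of $\Omega$. We now show that the same trade-off governs the progress of any feasible step. The positive direction is a version of the descent estimate of Han et al. (2025).

**Lemma 5.1 (progress of a block step).** Suppose that $\nabla F$ is $L$-Lipschitz on the convex hull of $\mathcal O(d)$ and has operator norm at most $B>0$ on $\mathcal O(d)$. With $G=\nabla F(X)$ and $\eta=\frac1{2(B+L)}$, Algorithm 1 satisfies
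$$\mathbb EF(X')-F(X)\ \ge\ \frac{\|\Omega\|^2}{10(B+L)V_m}.$$

For the converse, let $\mathcal P$ be the set of inputs for which all singular values of $G$ lie in $[1,2]$. Put $F_G(X)=\langle G,X\rangle$. Maximizing $F_G$ is a well-conditioned Procrustes problem.

**Theorem 5.2 (no cheaper step).** Let $V$ and $t$ be as in Sec. 3. Suppose that an algorithm on $\mathcal P$ always outputs some $X'\in\mathcal O(d)$ and satisfies
$$\mathbb EF_G(X')-F_G(X)\ \ge\ \frac{\|\Omega\|^2}{8V}\qquad\text{for all }(X,G)\in\mathcal P.$$
Then (2) holds. In particular, for $d\ge7$, halving the optimality gap in expectation on every input of $\mathcal P$ requires expected cost at least $c\,d^\omega/5$.

By Lemma 5.1, Algorithm 1 meets the progress condition with $V=\frac52V_m$, so its cost has the optimal exponent for the progress it guarantees. The gradient of $F_G$ is constant. The last assertion therefore also applies to a whole optimization run, with any use of memory.

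## 6. Conclusion

In real arithmetic, a stochastic Riemannian gradient on $\mathcal O(d)$ with variance factor $V$ has the same worst-case cost exponent as an exact square block of $d^2/V$ entries of a matrix product. Adaptivity and nonlinearity do not change this exponent.

The hard inputs lie arbitrarily close to stationarity. The results therefore do not cover fixed-precision inputs or guarantees that allow a fixed additive error. The per-step bounds concern steps computed from the current pair $(X,G)$. Steps that reuse earlier gradients, and the Stiefel manifold, remain open.

## APPENDIX: The Work–Variance Trade-off for Stochastic Flows

### A.1. Proof of Lemma 3.3

Let $w=(X,S,Z)$ range over $\mathcal O(d)\times\mathrm{Sym}(d)\times\mathrm{Sk}(d)$. On input (3), each value along a path is a function $g(w,\delta)$. Call $g$ *expandable* at $w_0$ if, for $w$ near $w_0$ and small $\delta>0$,
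$$g(w,\delta)=\delta^kf(w,\delta^{1/p}),$$
where $k\in\mathbb Q$, $p$ is a positive integer, and $f$ is analytic near $(w_0,0)$.

Call $g$ *regular* at $w_0$ if we can take either $f\equiv0$ or $f(w_0,0)\ne0$. Its *leading coefficient* is then $f(w,0)$, and in the second case its *order* is $k$. Regularity is an open condition. The order of a regular value is locally constant, and so is its sign for small $\delta$. We need two observations.

**(E1)** Let $g$ be expandable, and write $f(w,x)=\sum_if_i(w)x^i$ on a connected neighborhood $\mathcal N$ of $w_0$. If all $f_i$ vanish identically, then $g$ is regular on $\mathcal N$. Otherwise let $f_i$ be the first that does not. Then $g$ is regular wherever $f_i\ne0$, which is a dense open subset of full measure. By density and continuity, $f_i$ is the leading coefficient at every point of $\mathcal N$ where $g$ is regular, and it is nonzero there.

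**(E2)** An instruction applied to regular values produces an expandable value. This is immediate for entries of $G$, functions analytic at $X$, linear combinations and products. It holds for legal reciprocals and square roots because the argument is identically zero or has nonzero leading coefficient. For the other unary functions the argument is bounded, so it is zero or has nonnegative order. It is therefore analytic in $(w,\delta^{1/p})$ for some $p$. Its value at $(w_0,0)$ lies in the prescribed compact interval, so the composition is analytic too.

Call $w_0=(X_0,S_0,Z_0)$ *$j$-good* if:

- the first $j$ instructions, or all instructions if there are fewer, are the same for all $w$ near $w_0$ and small $\delta$;
- the functions of $X$ used by these instructions are analytic at $X_0$;
- the values they create are regular at $w_0$.

The $j$-good points form an open set. This set has full measure, by induction using (E1), (E2) and a countable cover by neighborhoods. Call a point *good* if it is $j$-good for $j$ equal to the depth of the program.

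By Fubini's theorem, for almost every $(X,S)$ the open set $U=\{Z:(X,S,Z)\text{ is good}\}$ has full measure. Scaling $Z$ by a positive number has the same effect as scaling $\delta$. Hence $U$ and its components are cones, and a value of order $k$ has a leading coefficient that is homogeneous of degree $k$. The path and the orders are locally constant, so they are constant on each component. This proves property 1.

For property 2, let $\varphi$ be constant near $Z_0$ in $\mathcal A\cap U_0$. Suppose that a ray from $Z_0$ in $\mathcal A$ leaves $U_0$, and let $Z_1$ be its first point outside $U_0$. By analyticity, $\varphi$ is constant on the segment $[Z_0,Z_1)$. We show by induction on $j$ that $w_1=(X,S,Z_1)$ is $j$-good along the same path.

Assume this for $j$. Every neighborhood of $Z_1$ meets the segment. So the values already created have the same orders and leading coefficients at $Z_1$ as at $Z_0$. If the next instruction is a sign test, it has the same outcome.

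If the next instruction creates a value $g$, then $g$ is expandable at $w_1$ by (E2). Functions of $X$ cause no difficulty because $X$ has not changed. Apply (E1). Either $g$ vanishes identically near $w_1$, or its first nontrivial coefficient $f_i$ equals a nonzero constant on the nearby part of the segment. In the latter case $f_i(w_1)\ne0$ by continuity. So $g$ is regular at $w_1$, which completes the induction.

Thus $Z_1\in U$. It lies in the closure of the component $U_0$, so $Z_1\in U_0$, a contradiction. Hence $\mathcal A\subseteq U_0$, and $\varphi$ is constant on $\mathcal A$ by analyticity. ∎

### A.2. Proof of Lemma 3.4

Use the cone from Sec. A.1, and fix $Z_0\in U_0$. Let $(a,b,Z)$ range over a small neighborhood of $(0,0,Z_0)$ in $\mathrm{Sk}(d)\times\mathrm{Sym}(d)\times\mathrm{Sk}(d)$.

**Step 1: a change of scale.** For small $\tau>0$, give the program the input
$$X_\tau=e^{\tau a}X,\qquad \widetilde G_\tau=SX_\tau+\left(\tau b+\tfrac{\tau^2}2Z\right)X.$$
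Then
$$\widetilde G_\tau X_\tau^\top=S+\left(\tau b+\tfrac{\tau^2}2Z\right)e^{-\tau a}=S_\tau+\tfrac{\tau^2}2Z_\tau,$$
where $S_\tau=S+O(\tau)$ is symmetric and $Z_\tau=Z-ab-ba+O(\tau)$ is skew-symmetric. The point $w_\tau=(X_\tau,S_\tau,Z_\tau)$ is analytic in $(a,b,Z,\tau)$, including at $\tau=0$.

Our input is thus of the form (3), with parameters $w_\tau$ and $\delta=\tau^2$. Since $w_\tau$ is near the good point $(X,S,Z_0)$, the program follows the path of $U_0$.

Let $h_\tau(a,b,Z)$ be the vector of rescaled values $\tau^{-2k_j}g_j$, with identically zero values kept at zero. Its other coordinates have the form $f(w_\tau,\tau^{2/p})$ with $f$ analytic. Hence, as $\tau\downarrow0$,
$$h_\tau(a,b,Z)\ \longrightarrow\ \varphi(Z-ab-ba),$$
together with all derivatives in $(a,b,Z)$. The map $\Phi_\tau=(h_\tau,\nabla_Z\langle\lambda,h_\tau\rangle)$ converges in the same sense to $\Psi_\lambda(Z-ab-ba)$. Its mixed derivative in $a$ and $b$ at $(0,0,Z_0)$ therefore converges to the bilinear map
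$$(a,b)\ \longmapsto\ -D\Psi_\lambda(Z_0)[ab+ba].\tag{4}$$

**Step 2: the cost of $\Phi_\tau$.** Fix $\tau$, and replace identically zero values by the constant $0$. Then $h_\tau$ is computed without branching, using linear combinations and at most $T_0$ gates. Each gate is a product or a unary function analytic at its argument. Each initial value is an analytic function of $a$ plus a linear function of $(b,Z)$.

Apply reverse-mode differentiation to $\langle\lambda,h_\tau\rangle$, writing $\bar y$ for the adjoint of a value $y$. A gate $y=uv$ requires the two products $\bar yu$ and $\bar yv$. A gate $y=\sigma(u)$ requires the unary gate $\sigma'(u)$ and the product $\bar y\sigma'(u)$. All other operations are linear with constant coefficients, because the initial values have constant derivatives in $Z$. So $\Phi_\tau$ is computed with at most $3T_0$ gates.

**Step 3: the rank of the mixed derivative.** For a value $y$, let $y_a$ and $y_b$ be its differentials in $a$ and $b$ at $(0,0,Z_0)$, and let $y_{ab}$ be its mixed derivative there. Initial values have $y_{ab}=0$. Moreover,
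$$(uv)_{ab}=u\,v_{ab}+v\,u_{ab}+u_a\otimes v_b+v_a\otimes u_b,$$
$$\sigma(u)_{ab}=\sigma'(u)\,u_{ab}+\sigma''(u)\,u_a\otimes u_b.$$
By induction, all mixed derivatives lie in the span of at most $6T_0$ forms of rank one. The mixed derivative of $\Phi_\tau$ thus has rank at most $6T_0$, so (4) has border rank at most $6T_0$. By the definition of $Q$, we get $\operatorname{rank}D\Psi_\lambda(Z_0)\le Q(T_0)$. ∎

### A.3. Proof of Lemma 3.5

**Claim.** Let $\mathcal L'$ be a linear map of rank $q\ge1$ on $n\times n$ matrices. Then the border rank $\rho$ of $(A,B)\mapsto\mathcal L'(AB)$ is at least $\mathsf M(q,n)$.

Order the positions $(i,j)\in\{1,\dots,n\}^2$ by the distinct weights $ni+j$. Gaussian elimination on the coordinates of $\mathcal L'$ gives $q$ functionals whose first nonzero coefficients equal $1$ and occur at distinct positions $(i_l,j_l)$. Scale row $i$ of $A$ by $\varepsilon^{ni}$, column $j$ of $B$ by $\varepsilon^j$, and the $l$-th functional by $\varepsilon^{-ni_l-j_l}$. Letting $\varepsilon\to0$ shows that the $q$ entries $(AB)[i_l,j_l]$ jointly have border rank at most $\rho$.

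Let $q_1\ge\dots\ge q_n$ be the numbers of these entries in the rows, in sorted order. Since $\sum_\alpha q_\alpha=q$ and $\sum_{\alpha\le n}1/\alpha\le1+\ln n$, some $\alpha$ has $\alpha q_\alpha\ge q/(1+\ln n)$. Put $\beta=q_\alpha$, and keep $\alpha$ rows that each contain at least $\beta$ of the entries.

Substitute $B=B'C$, where $B'$ is $n\times\beta$ and $C$ is a fixed $\beta\times n$ Vandermonde matrix with distinct nodes. Any $\beta$ entries in a row of $AB'C$ determine that row of $AB'$ linearly. Hence the product of an $\alpha\times n$ and an $n\times\beta$ matrix has border rank at most $\rho$. By (F2), symmetry and subadditivity in (F1), and (1),
$$\rho\ \ge\ \exp\omega(\ln\alpha,\ln n,\ln\beta)\ \ge\ \mathsf M(\alpha\beta,n)\ \ge\ \frac{\mathsf M(q,n)}{1+\ln n}.$$
The $k$-th tensor power of our bilinear map has the same form, with parameters $q^k$ and $n^k$. So $\rho^k\ge\mathsf M(q,n)^k/(1+k\ln n)$. Taking $k$-th roots and letting $k\to\infty$ proves the claim.

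Now let $\mathcal L$ attain the rank $r=Q(T)$. Choose $r$ pairs $\{i,j\}$ for which the vectors $\mathcal L(e_ie_j^\top-e_je_i^\top)$ are independent. Put $n=\lfloor d/3\rfloor$, and draw disjoint index sets $I_1,I_2,I_3$ of size $n$ uniformly at random. A given pair joins $I_1$ to $I_2$ with probability $\frac{2n^2}{d(d-1)}\ge\frac1{10}$. Fix sets for which at least $r/10$ of the chosen pairs do so.

Let $b$ have $(I_1,I_3)$ block $A$, and let $a$ have $(I_3,I_2)$ block $B$. Their transposed blocks are set by symmetry and skew-symmetry, and all other blocks vanish. Then $ab+ba$ has $(I_1,I_2)$ block $AB$, has $(I_2,I_1)$ block $-(AB)^\top$, and vanishes elsewhere.

So $\mathcal L(ab+ba)=\mathcal L'(AB)$, where $\mathcal L'$ has rank $q\ge r/10$. Since $d\le5n$, the claim and (1) give $6T\ge\mathsf M(q,n)\ge\mathsf M(r,d)/50$. ∎

### A.4. Proof of Lemma 3.6

Let $\mathcal H$ be one of the two hyperplanes $\{z_1=\pm1\}$, and let $U'$ be a connected component of $U_0\cap\mathcal H$. The cones over these countably many sets partition $U_0$ up to a null set. It suffices to prove the inequality on one of them. In Steps 1 and 2, derivatives and codimensions are taken within $\mathcal H$.

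**Step 1: local fibers are affine.** Choose $\lambda$ so that the Hessian of $f=\langle\lambda,\varphi\rangle$ attains the largest rank $\rho$ possible over all $\lambda$ and all points of $U'$. Put $\Psi=(\varphi,\nabla f)$ on $U'$, and let $r$ be the largest rank of $D\Psi$. The map $\Psi$ is a linear image of a restriction of $\Psi_\lambda$, so $r\le Q$.

Let $U''\subseteq U'$ be the set where both maximal ranks are attained. It is the nonvanishing set of a nonzero analytic function, namely a product of two sums of squared minors. Hence it is open and has full measure in $U'$.

Near a point of $U''$, the fibers of $\nabla f$ are open pieces of affine subspaces. This is classical (Hartman & Nirenberg, 1959), and the argument is short. By the constant rank theorem, $\nabla f$ is locally a submersion followed by an embedding. The image of $\nabla^2f$ is therefore constant along each local fiber. As $\nabla^2f$ is symmetric, its kernel is constant along the fiber too. This kernel is the tangent space of the fiber, so the fiber is affine.

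Next, $\varphi$ is affine on each such fiber. We use a standard argument for spaces of matrices of bounded rank (Flanders, 1962). Let $z\in U''$, put $H=\nabla^2f(z)$, and let $v\in\ker H$ be a unit vector. On $\operatorname{span}(v)\oplus\operatorname{im}H$, the quadratic form $H+\varepsilon\nabla^2\varphi_j(z)$ has determinant
$$\varepsilon\,\big(v^\top\nabla^2\varphi_j(z)v\big)\det\big(H|_{\operatorname{im}H}\big)+O(\varepsilon^2).$$
This determinant vanishes for all $\varepsilon$, by the maximality of $\rho$. Hence $v^\top\nabla^2\varphi_j(z)v=0$, as required.

It follows that near any $z\in U''$, the fiber of $\Psi$ through $z$ is an open piece of the affine subspace
$$\mathcal A(z)=z+\ker D\Psi(z),$$
which has codimension $r$.

**Step 2: the fibers extend globally.** By property 2, $\mathcal A(z)\subseteq U_0$. Being connected, $\mathcal A(z)$ lies in $U'$, and $\Psi$ is constant on it by analyticity. The analytic function defining $U''$ is nonzero at $z$, so $\mathcal A(z)\cap U''$ has full measure in $\mathcal A(z)$.

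If $z'\in\mathcal A(z)\cap U''$, then $\mathcal A(z)\subseteq\mathcal A(z')$, and the two are equal by dimension. Thus the sets $\mathcal A(z)\cap U''$ partition $U''$. We call them *sheets*. Both $\Psi$ and $u$ are constant on each sheet.

**Step 3: a polynomial inequality.** Let $y$ be a standard Gaussian vector, let $\|v\|\le1$, and let $P$ be a polynomial of degree at most $r$. We claim that
$$\mathbb E\big[\langle v,y\rangle^2|P(y)|\big]\ \le\ (9r+2)\,\mathbb E|P(y)|.\tag{5}$$

Assume $P\ne0$. Gaussian hypercontractivity gives $\|P\|_4\le3^{r/2}\|P\|_2$ (O'Donnell, 2014, Ch. 9 and 11). Hölder's inequality gives $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$. Together they yield $\|P\|_2\le3^r\|P\|_1$.

Let $\nu$ be the Gaussian measure reweighted by $|P|/\|P\|_1$. By the Jensen and Cauchy–Schwarz inequalities,
$$\exp\left(\tfrac18\mathbb E_\nu\langle v,y\rangle^2\right)\le\mathbb E_\nu\,e^{\langle v,y\rangle^2/8}\le3^r\left(\mathbb E\,e^{\langle v,y\rangle^2/4}\right)^{1/2}\le3^r2^{1/4}.$$
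So $\mathbb E_\nu\langle v,y\rangle^2\le8r\ln3+2\ln2\le9r+2$, which proves (5).

**Step 4: integration over sheets.** Let $\mathcal C$ be the cone over $U''$. By the constant rank theorem, each point of $U''$ lies on a small $r$-dimensional disk $\Sigma\subseteq U''$ such that $\Psi$ is injective on $\Sigma$ and the sheets through $\Sigma$ cover a neighborhood of the point. In particular, distinct points of $\Sigma$ lie on distinct sheets.

For $z\in\Sigma$, the linear span of $\mathcal A(z)$ has dimension $N-r$ and meets $\mathcal H$ exactly in $\mathcal A(z)$. Shrinking $\Sigma$ if needed, choose linear isometries $M(z)$ from $\mathbb R^{N-r}$ onto these spans, smoothly in $z$. By Step 2, the set $\mathcal Y_z=\{y:M(z)y\in\mathcal C\}$ is a half-space through the origin with a null set removed.

The smooth map $(z,y)\mapsto M(z)y$ is injective on the open set $\{(z,y):y\in\mathcal Y_z\}$. In local coordinates on $\Sigma$, its Jacobian is
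$$P_z(y)=\det\big[\partial_1M(z)y,\ \dots,\ \partial_rM(z)y,\ M(z)\big].$$
This is a homogeneous polynomial of degree $r$ in $y$.

For a Borel set $\Sigma'\subseteq\Sigma$, let $\mathcal C(\Sigma')$ be the cone over the sheets through $\Sigma'$. For any nonnegative measurable $\chi$, a change of variables gives
$$\mathbb E\big[\chi(\zeta)\mathbf 1_{\zeta\in\mathcal C(\Sigma')}\big]=(2\pi)^{-N/2}\int_{\Sigma'}\int_{\mathcal Y_z}\chi(M(z)y)\,|P_z(y)|\,e^{-\|y\|^2/2}\,dy\,dz.$$

Apply this with $\chi=1$ and with $\chi(\zeta)=\langle u(\zeta),\zeta\rangle^2$. In the second case, $\chi(M(z)y)=\langle v,y\rangle^2$ on $\mathcal Y_z$, where $v=M(z)^\top u(z)$ has norm at most $1$. Both inner integrands extend to even functions of $y$. Each inner integral is therefore half of the corresponding integral over $\mathbb R^{N-r}$. By (5), the desired inequality holds on $\mathcal C(\Sigma')$.

Finally, countably many cones $\mathcal C(\Sigma_1),\mathcal C(\Sigma_2),\dots$ cover $\mathcal C$. Each is $\sigma$-compact, being a continuous image of an open set. Put $\Sigma_i'=\Sigma_i\setminus\bigcup_{j<i}\mathcal C(\Sigma_j)$. The cones $\mathcal C(\Sigma_i')$ partition $\mathcal C$, and summing over $i$ proves the lemma. ∎

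### A.5. Proofs of Theorems 3.2 and 3.1

**Finite programs.** Fix a finite program, a pair $(X,S)$ as in Lemmas 3.3 and 3.4, and a component $U_0$. If the output vanishes identically on this component, put $u=0$. Otherwise, as $\delta\downarrow0$, the matrix $Y/\|Y\|$ tends to a unit matrix $u(Z)$. This matrix is the normalized array of leading coefficients of the output entries of least order, with zeros elsewhere.

Thus $u$ is continuous, invariant under positive scaling, and a function of $\varphi(Z)$. For $\|Z\|=1$ we have $\cos^2(Y,\Omega)\to\langle u(Z),Z\rangle^2$. If the target is $\Omega X$, replace $u$ by $uX^\top$. In both cases we may then replace $u$ by its skew-symmetric part.

The norm and direction of a standard Gaussian $\zeta\in\mathrm{Sk}(d)$ are independent, and $\mathbb E\|\zeta\|^2=N$. Summing Lemma 3.6 over the components gives
$$\mathbb E_Z\lim_{\delta\downarrow0}\cos^2(Y,\Omega)\ \le\ \frac{9\,\mathbb E_ZQ(T_0)+2}{N},\tag{6}$$
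and the same bound with $\Omega X$ in place of $\Omega$.

**Randomized algorithms.** Let $\ell_0$ bound the expected number of instructions on $\mathcal D$. Truncate each program at depth $\ell$, returning zero if it has not halted. The truncated programs are finite. By Markov's inequality, truncation changes the expected alignment by at most $\ell_0/\ell$, uniformly for small $\delta$.

Average (6) over $(X,S)$ and the seed, and apply dominated convergence. This gives
$$\frac1V-\frac{\ell_0}{\ell}\ \le\ \frac{9\,\mathbb EQ(T_0)+2}{N}.$$
Since $N/V\ge4$ and $N\ge d^2/3$,
$$\mathbb EQ(T_0)\ \ge\ \frac{d^2}{54V}-\frac{N\ell_0}{9\ell}.\tag{7}$$

For the worst-case bound, note that $T_0\le T$ almost surely and that $Q$ is nondecreasing. Letting $\ell\to\infty$ in (7) gives $Q(T)\ge d^2/(54V)$. In particular, the integer $Q(T)$ is at least $1$. By (1) and Lemma 3.5,
$$d^{\omega(t,1,t)}=\mathsf M(d^2/V,d)\ \le\ 54\,\mathsf M(Q(T),d)\ \le\ 16200\,T.$$

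For the expected bound, suppose first that $Q(T_0)\ge1$. As $Q(T_0)\le d^2$, (1) and Lemma 3.5 give
$$d^\omega=\mathsf M(d^2,d)\ \le\ \frac{d^2}{Q(T_0)}\cdot300\,T_0.$$
So $Q(T_0)\le300\,d^{2-\omega}T_0$, and this also holds when $Q(T_0)=0$. Fatou's lemma gives $\mathbb ET_0\le\overline T$. Substituting into (7) and letting $\ell\to\infty$ yields $\overline T\ge d^\omega/(16200V)$. This proves Theorem 3.2.

**Unbiased estimators.** Under the hypotheses of Theorem 3.1, the Cauchy–Schwarz inequality gives
$$\|\Omega\|^4=\big(\mathbb E\langle\widehat\Omega,\Omega\rangle\big)^2\le\|\Omega\|^2\,\mathbb E\|\widehat\Omega\|^2\;\mathbb E\cos^2(\widehat\Omega,\Omega)\le V\|\Omega\|^4\,\mathbb E\cos^2(\widehat\Omega,\Omega).$$
The expected alignment is therefore at least $1/V$ whenever $\Omega\ne0$, and Theorem 3.2 applies. ∎

### A.6. Proof of Theorem 4.1

Each off-diagonal position lies in $J\times J$ with probability $1/V_m$. Hence $\mathbb EK=\Omega/V_m$ and $\mathbb E\|K\|^2=\|\Omega\|^2/V_m$. So $\widehat\Omega$ is unbiased with variance factor $V_m$. Our choice of $m$ gives either $m=d$ or $m(m-1)\ge d^{2t}$, and in both cases $V_m\le V$.

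Computing $K$ takes one product of an $m\times d$ and a $d\times m$ matrix. Updating the $m$ affected rows of $X$ takes one product of an $m\times m$ and an $m\times d$ matrix. Both have exponent $\omega(t,1,t)$, by symmetry.

On the block, the Cayley transform equals $(I-\frac{\eta^2}4K^2)^{-1}(I+\frac\eta2K)^2$. The inverted matrix is symmetric positive definite, so recursive block inversion takes $O(m^{\omega+\epsilon})$ operations. This is within the bound, since $t\omega\le\omega(t,1,t)$.

For the expected cost, compute and return $V\Omega$ with probability $1/V$, and return zero otherwise. ∎

### A.7. Proofs of Lemma 5.1 and Theorem 5.2

For any $X'\in\mathcal O(d)$, put $\Delta=X'X^\top-I$. Orthogonality gives $\Delta+\Delta^\top=-\Delta\Delta^\top$. With $G=(S+\frac12\Omega)X$, it follows that
$$\langle G,X'-X\rangle=\tfrac12\langle\Omega,\Delta\rangle-\tfrac12\operatorname{tr}(S\Delta\Delta^\top).\tag{8}$$

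**Lemma 5.1.** Here $\Delta=\eta K(I-\frac\eta2K)^{-1}$ is supported on $J\times J$. Write the eigenvalues of $K$ as $\mathrm i\theta_j$. Then
$$\|\Delta\|^2=\sum_j\frac{\eta^2\theta_j^2}{1+\eta^2\theta_j^2/4},\qquad\langle\Omega,\Delta\rangle=\langle K,\Delta\rangle=\frac{\|\Delta\|^2}{\eta}.$$
We have $|\theta_j|\le2B$, so $|\eta\theta_j|\le1$ and $\|\Delta\|^2\ge\frac45\eta^2\|K\|^2$. Also, $S$ has operator norm at most $B$. By (8) and the Lipschitz condition,
$$F(X')-F(X)\ \ge\ \left(\frac1{2\eta}-\frac{B+L}2\right)\|\Delta\|^2\ \ge\ \frac{\|K\|^2}{10(B+L)}.$$
Taking expectations proves the lemma.

**Theorem 5.2.** In (3), let $X$ be Haar distributed. Let $S$ be independent and uniform among symmetric matrices with spectrum in $[\frac54,\frac74]$. Then $(X,G_\delta)\in\mathcal P$ for $\delta\le\frac12$. Since $S\succeq I$, identity (8) gives
$$F_G(X')-F_G(X)\ \le\ \tfrac12\langle\Omega,\Delta\rangle-\tfrac12\|\Delta\|^2\ \le\ \tfrac18\|\Omega\|^2\cos^2(\Delta,\Omega).$$
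The matrix $Y=X'-X=\Delta X$ is obtained at no extra cost, and $\cos^2(Y,\Omega X)=\cos^2(\Delta,\Omega)$. The hypothesis therefore gives $\mathbb E\cos^2(Y,\Omega X)\ge1/V$, and Theorem 3.2 yields (2).

Finally, Lemma 5.1 with $m=d$, $L=0$ and $B=2$ shows that the optimality gap on $\mathcal P$ is at least $\|\Omega\|^2/20$. Halving it in expectation gives expected progress at least $\|\Omega\|^2/40$. This is the hypothesis with $V=5$, which is admissible for $d\ge7$. ∎
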